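# UNCOMPUTABLE LEADING RISKS: WHEN DOES SHARED LINEAR ACQUISITION HAVE A FORMULA?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can the best risk of linear measurements shared by several tasks be computed from those tasks? In the spherical model of Constrained Polynomial Probabilistic Zonotopes (CPPZs), continuous codes have an explicit leading risk constant for every finite task family. Deterministic adaptive linear queries attain it for two tasks. We show that the linear constant always exists, but is uncomputable for five tasks. Fix any such model with a rational spectral exponent and any radius inside its geometric validity domain. Given five positive polynomial context densities with rational coefficients, no algorithm approximates the constant, normalized by its uniform-context value, to arbitrary accuracy. No algorithm even lists lower bounds converging to it. For many copies of a finite linear problem, the number of queries per copy is likewise uncomputable for three tasks, and for four diagonal tasks. The reductions start from MIP\* = RE. Three and four spherical tasks remain open.

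## 1 INTRODUCTION

The rate of an optimal risk can be simple while its constant is not. Anonymous (2027), cited below as [CPPZ], studies prediction of the smoothed normal density of a convex body under several context distributions. For continuous codes, it expresses the leading constant through integrals of task mixtures. For adaptive linear queries, it obtains the same constant with two tasks and a gap above $6/5$ with three. In general, it reduces linear acquisition to an optimization over projections (its Theorem D.3) and gives a necessary condition (its Lemma D.5). It leaves that optimization unsolved.

Our central result is that, from five tasks on, the optimization has no effective solution. Every algorithmically generated family of converse bounds misses the true constant on some five polynomial context densities. The geometry, detector and radius stay fixed, and only the densities vary.

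There are two difficulties. First, a nonlocal game has many noncommuting constraints, whereas we have five tasks that commute to leading order. We place the noncommuting variables in the measured subspace, where two diagonal forms can test arbitrarily many matrix inequalities. Second, we cannot choose the spectrum: each region of the sphere contributes a whole power-law sequence. A trace argument shows that mixing different frequencies cannot evade the tests.

## 2 RELATED WORK

**Earlier exact results restrict the tasks or the loss.** The two-task theorem of [CPPZ] rests on matrix-pencil geometry (Johnson & Rodman, 1985). For $q$ trace losses, a semidefinite relaxation is exact up to $O(\sqrt q)$ extra dimensions (Tantipongpipat et al., 2019). Our results exclude a comparable solution for worst-input losses.

**Undecidability is known for other coding problems.** Examples include multilinear matroid representation (Kühne & Yashfe, 2022), network coding (Li, 2023) and, in a recent preprint, Gaussian network capacity (arXiv:2612.51166). There the input is a matroid or a network. Here there is one encoder and five scalar weights.

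**Several ingredients are borrowed.** We use MIP\* = RE (Ji et al., 2020) in the synchronous form of Bowen et al. (2025). The game graph comes from Mančinska et al. (2016), with a gap-preserving version by Mančinska et al. (2025). Describing the spectrum of a compression by a rational function is classical (Golub, 1973; Maddocks, 1988). Our trace argument is a stability version of [CPPZ, Lemma D.4], and our passage to nonlinear risk follows its Appendix D.2.

## 3 LINEAR INFORMATION AND PREDICTION RISK

Write $A(x)=\langle Ax,x\rangle$. Let $n_+$ and $n_{\ge0}$ count positive and nonnegative eigenvalues. For compact self-adjoint $\mathbf A=(A_1,\dots,A_q)$ on a real Hilbert space and $\rho>0$, put
$$N(\rho;\mathbf A)=\min\{\operatorname{codim}K:\ A_i(x)\le\rho|x|^2\text{ for all }x\in K\text{ and all }i\}.$$
If $A_i=T_i^*T_i$, this is the least number of deterministic linear queries, adaptive or not, that predict every $T_ix$ on the unit ball with half-squared error at most $\rho/2$ [CPPZ, Appendix D.1]. Intersecting subspaces gives
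$$N(\rho+\rho';\mathbf A+\mathbf B)\le N(\rho;\mathbf A)+\sum_i n_+(B_i-\rho').\tag{1}$$

### 3.1 THE SPHERICAL MODEL

We use the native model of [CPPZ]. On $S^k$, $k\ge2$, let $\sigma$ be normalized area, $g$ the metric and $\Delta\ge0$ the Laplacian. Assume $\beta>k$ and $r>s+2+k/2$ for an integer $s>\beta$. Let $H\subset L^2(S^k)$ be the orthogonal complement of the harmonics of degrees zero and one. For a smooth $h_0$ and fixed positive detector constants $M_\beta,\tau_s$, set
$$h_z=h_0+(I+\Delta)^{-r/2}z,\qquad J_z=\det(\nabla^2h_z+h_zg),\qquad F(z)=\frac{(I+\tau_s\Delta)^{-\beta/2}J_z}{M_\beta\int J_z\,d\sigma}.$$
Fix $\delta>0$ such that $h_z>0$ and $\nabla^2h_z+h_zg\succ0$ for all $z\in H$ with $\|z\|\le\delta$.

A task is a smooth positive probability density $\omega_i$. Its loss for a forecast $a$ is $\frac12\int(a-F(z))^2\omega_i\,d\sigma$. Let $\Lambda_m(\omega)$ be the optimal loss, in the worst case over tasks and over $\|z\|\le\delta$, using $m$ deterministic adaptive bounded linear queries and arbitrary task decoders. The spectral exponent is
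$$p=\frac{k}{2(r+\beta-2)}<\frac15 .$$

## 4 FIVE TASKS MAKE THE LEADING RISK UNCOMPUTABLE

### 4.1 THE UNCOMPUTABILITY THEOREM

Write $\Lambda_m(1)$ for the risk of the single uniform task.

**Theorem 4.1 (Uncomputable linear capacity).** *Fix a model and radius as in Section 3.1.*

*(i) For every finite nonempty task family, $m^{1/p}\Lambda_m(\omega)$ has a finite positive limit. In particular, $\Gamma(\omega)=\lim_m\Lambda_m(\omega)/\Lambda_m(1)$ exists.*

*(ii) Suppose $p$ is rational. An algorithm maps each Turing machine to a finite list of triples $(\omega,\alpha,\alpha')$. Each $\omega$ consists of five positive polynomial densities with rational coefficients, and $\alpha<\alpha'$ are rational. If the machine halts, some triple has $\Gamma(\omega)<\alpha$. Otherwise every triple has $\Gamma(\omega)>\alpha'$.*

Consequently, no algorithm lists, for every such $\omega$, rational numbers with supremum $\Gamma(\omega)$. Waiting until each list exceeds its $\alpha$ would recognize the machines that never halt. In particular, $\Gamma$ cannot be approximated to arbitrary accuracy. By [CPPZ, Theorem 5.1], the same constant governs two-batch acquisition with rounded answers and one common CPPZ as output.

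### 4.2 THE FIVE-TASK CONSTRUCTION

**The measured subspace carries the variables.** Let $S$ equal $s_j$ on the $j$th block of a Euclidean space. For a subspace $W$, let $X_j$ be the compression of the $j$th block projection to $W^\perp$. The $X_j$ are positive semidefinite, sum to the identity and have bounded ranks. They need not commute. For $\theta\notin\{s_j\}$,
$$n_+\big((S-\theta)|_W\big)=n_+(S-\theta)-n_{\ge0}\Big(\sum_j\frac{X_j}{s_j-\theta}\Big).\tag{2}$$
Thus each extremal eigenvalue count on $W$ is a matrix inequality in the $X_j$.

**Two forms impose many counts.** The conditions $|y|\le|x|$ and $S(x)\le R(y)$, with $R$ diagonal, bound these counts at all positive thresholds at once. Clustering the poles $s_j$ selects the inequalities. One pair of forms copies variables and a second pair checks the game (Appendices A and B).

**A fifth task handles the power law.** We replace one of the four inequalities by an equality of two norms, which takes two tasks. A solution can then be repeated across complementary frequencies. Conversely, every nearly maximal kernel yields an approximate solution of the finite problem (Appendix C).

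### 4.3 WHY THE OBSTRUCTION SURVIVES AT A FIXED RADIUS

The background geometry changes the spectral mass of each region of the sphere. We interlace the regions so finely that every background gives them almost equal mass. The common factor then cancels in $\Gamma$. Because $p<1$, a narrow spike normalizes each weight at negligible spectral cost (Appendix D).

## 5 HOW FEW TASKS CAN BE HARD?

Without the spherical structure, the boundary is exact. For positive definite matrices $\mathbf A$, define the query rate
$$\mathsf R(\mathbf A)=\lim_n\frac{N(1;\mathbf A\otimes I_n)}n=\inf_n\frac{N(1;\mathbf A\otimes I_n)}n .$$
The limit and infimum agree by subadditivity. For two tasks, [CPPZ, Theorem 5.3] gives $\mathsf R(\mathbf A)=\max_{0\le t\le1}n_+(tA_1+(1-t)A_2-I)$.

**Theorem 5.1 (The three-task boundary).** *The conclusion of Theorem 4.1(ii) holds for $\mathsf R(\mathbf A)$ with three rational positive definite matrices. It also holds with four rational positive definite diagonal matrices.*

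## 6 DISCUSSION AND LIMITATIONS

The two-task linear formula of [CPPZ] has no effective extension to five spherical tasks, or to the query rate of three arbitrary tasks. We do not settle three or four spherical tasks, or three diagonal tasks.

The gap $\alpha'-\alpha$ depends on the instance, so the results concern arbitrarily accurate evaluation and not approximation within a fixed factor. They exclude a uniform algorithm, but do not exhibit a single family whose constant is an uncomputable real. Randomized queries are not covered.

## A FROM GAMES TO TWO LISTS OF MATRIX INEQUALITIES

A *chain* is a sequence of rational linear forms $\ell_1,\dots,\ell_t$. The first is arbitrary. For $l\ge2$,
$$\ell_l=c_l\cdot(\text{sum of the variables of }\ell_{l-1})+c_l'\cdot(\text{one new variable}),\qquad c_lc_l'<0 .$$
A *nested list* is a union of chains whose variable sets partition the variables.

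A *system* consists of variables $X_1,\dots,X_J$, two nested lists, a rational $0<\eta<1$, an integer $n_0\ge1$ and integer allowances $0\le n_j\le n_0$. We require that, in each form, the variables with coefficient at most $-1$ have total allowance at least $n_0$. A *tuple* means real positive semidefinite matrices with $\sum_jX_j=I$.

- The system is *feasible* if some tuple of some size $n_0n$ has $\operatorname{rank}X_j\le n_jn$ and $\ell(X)\preceq-\eta I$ for every form.
- It is *obstructed* if no tuple of any size $n'\ge1$ has $\operatorname{rank}X_j\le(1+\eta)n_jn'/n_0$ and $\ell(X)\preceq\eta I$ for every form.

**Lemma A.1 (Hard systems).** *An algorithm maps each Turing machine to a finite list of systems. If the machine halts, one of them is feasible. Otherwise all are obstructed.*

*Proof.* Let $\operatorname{tr}$ be the normalized trace and $\|\cdot\|_2$ its Hilbert–Schmidt norm. A synchronous strategy assigns a projective measurement $(P_{x,a})_a$ on a common finite-dimensional space to each question $x$. It answers $(x,y)$ by $(a,b)$ with probability $\operatorname{tr}(P_{x,a}P_{y,b})$. By Bowen et al. (2025, Theorem 1.1), one can compute from a machine a finite game that has a perfect synchronous strategy if the machine halts. Otherwise every synchronous strategy wins with probability at most $1/2$.

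Let there be $\nu$ questions. After padding with losing answers, the answer set is $\{1,\dots,A\}$ with $A\ge2$. The vertices of the game graph are the pairs $v=(x,a)$. Its edges join distinct answers to one question, and losing answers to a question pair of positive probability. Loops are allowed.

**1. A robust obstruction.** We can compute a rational $0<\epsilon<1$ such that, in the nonhalting case, no positive semidefinite matrices of any size $n'\ge1$ satisfy
$$Y_u+Y_v\preceq(1+\epsilon)I\ \text{ on edges},\qquad\sum_vY_v\succeq(\nu-\epsilon)I,\qquad\sum_v\operatorname{rank}Y_v\le(\nu+\epsilon)n'.\tag{3}$$
Suppose (3) holds. All implied constants below are computable from $\nu$ and $A$. Let $P_v$ be the support projection of $Y_v$. Every vertex lies on an edge, so $D_v=(1+\epsilon)P_v-Y_v\succeq0$. The last two conditions give $\sum_v\operatorname{tr}D_v=O(\epsilon)$. Compressing an edge inequality by $P_u$ gives $\operatorname{tr}(P_uY_v)\le\operatorname{tr}D_u$. Hence on edges
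$$\|P_uP_v\|_2^2=\operatorname{tr}(P_uP_v)\le\operatorname{tr}D_u+\operatorname{tr}D_v=O(\epsilon).$$
Expanding squares and using $\sum_v\operatorname{tr}P_v\ge(\nu-\epsilon)/(1+\epsilon)$ gives
$$\sum_x\Big\|\sum_aP_{x,a}-I\Big\|_2^2=\nu-\sum_v\operatorname{tr}P_v+O(\epsilon)=O(\epsilon).$$
Round the eigenvalues of $Z_x=\sum_aaP_{x,a}$ to the nearest answer, obtaining a projective measurement $(E_{x,a})_a$. Then
$$\|(I-E_{x,a})P_{x,a}\|_2\le2\|(Z_x-a)P_{x,a}\|_2=O(\sqrt\epsilon).$$
Therefore $E_{x,a}$, $E_{x,a}\sum_{a'}P_{x,a'}$, $E_{x,a}P_{x,a}$ and $P_{x,a}$ agree up to $O(\sqrt\epsilon)$. The strategy $E$ loses with probability $O(\sqrt\epsilon)$, which is impossible for a computably small $\epsilon$.

**2. The systems.** Put $\epsilon_1=\epsilon/2$. For each vertex take a master variable $Y_{v,0}$ and copies $Y_{v,1},Y_{v,2},\dots$, one for each occurrence of $v$ as an endpoint. Also take a master $V_0$ and one copy $V_l$ for each edge $l=1,2,\dots$. The first list consists of the chains
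$$\sum_{l'<l}Y_{v,l'}-lY_{v,l},\qquad\qquad lV_l-\sum_{l'<l}V_{l'}\qquad(l\ge1).$$
The second consists of the one-form chains
$$Y_{u,l'}+Y_{v,l''}-(1+\epsilon_1)V_l,\qquad\qquad(\nu-\epsilon_1)V_0-\sum_vY_{v,0},$$
where each edge $l=uv$ uses its own copies.

Set $\eta=\epsilon_1/(20J^2)$ and $n_0=\lceil\nu A/\epsilon_1\rceil$. List every choice of allowances for the $Y_{v,0}$ with total in $[\nu n_0,(\nu+\epsilon_1)n_0]$. All other allowances are $n_0$.

**3. The halting case.** Regard a perfect strategy as real by doubling its dimension, and take $n_0$ copies. Then $P_u+P_v\preceq I$ on edges and $\sum_vP_v=\nu I$. The allowances $\lceil n_0\operatorname{tr}P_v\rceil$ occur in the list. With $\zeta=\epsilon_1/5$, put
$$Y_{v,0}=P_v,\qquad Y_{v,l}=P_v+\zeta I,\qquad V_0=I,\qquad V_l=(1-\zeta)I .$$
Every form is at most $-\zeta I$. The sum $Z$ of all variables satisfies $I\preceq Z\preceq2JI$. Congruence by $Z^{-1/2}$ gives a tuple on which every form is at most $-\zeta I/(2J)\preceq-\eta I$.

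**4. The nonhalting case.** Suppose a tuple shows that a listed system is not obstructed. Induction along the chains gives $Y_{v,l}\succeq Y_{v,0}-l\eta I$ and $V_l\preceq V_0+l\eta I$. The edge forms then give
$$Y_{u,0}+Y_{v,0}\preceq(1+\epsilon_1)V_0+5J\eta I,$$
and every variable is at most $2V_0+5J\eta I$. Summing over the variables gives $V_0\succeq I/(4J)$, so $5J\eta I\preceq\epsilon_1V_0$. Also $(1+\eta)(\nu+\epsilon_1)\le\nu+\epsilon$. Hence the matrices $V_0^{-1/2}Y_{v,0}V_0^{-1/2}$ satisfy (3), a contradiction. ∎

## B FROM TWO LISTS TO FOUR DIAGONAL FORMS

### B.1 ONE COMPRESSION TESTS ONE LIST

**Lemma B.1 (Clustered poles).** *Given a nested list $\ell_l=\sum_jc_{lj}X_j$ and a rational $\eta>0$, one can compute rationals $s_j,\theta_l,\epsilon_0\in(0,1)$ and $\lambda_l>0$ such that no $s_j$ lies in any $[\theta_l,\theta_l+\epsilon_0]$, and*
$$\Big|\frac{\lambda_l}{\theta-s_j}-c_{lj}\Big|<\eta\qquad\text{for all }j,l\text{ and }\theta\in[\theta_l,\theta_l+\epsilon_0].$$

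*Proof.* Give each chain its own integer center $z$. If its length is $t$, put $\lambda_l=h^{t+1-l}$ for a small rational $h>0$. Set $\theta_1=z$, and $s_j=z-\lambda_1/c_{1j}$ for the variables of its first form. For $l\ge2$, set $\theta_l=z+\lambda_l/c_l$ and give the new variable the pole $\theta_l-\lambda_l/c_l'$.

The quotient $\lambda_l/(\theta_l-s_j)$ equals $c_{lj}$ for variables introduced at step $l$. For older variables, $s_j-z=o(\lambda_l)$, so the quotient tends to $c_l$ as $h\to0$. A variable introduced at step $l'>l$ has $s_j-z=\lambda_{l'}(1/c_{l'}-1/c'_{l'})$. The bracket is nonzero, so its quotient tends to zero. The same holds for variables of other chains.

Take $h$ small, rescale affinely into $(0,1)$, and choose $\epsilon_0$ by continuity. ∎

Let $a=\sum_{j\ge1}n_j$ and $d=a-n_0$. Let $S$ equal $s_j$ on the $j$th summand of $\mathbb R^a=\bigoplus_j\mathbb R^{n_j}$. A coefficient $c_{lj}\le-1$ forces $s_j>\theta_l$. Thus the numbers $n_+(S-\theta_l)-n_0$ lie in $[0,d]$, and they are nonincreasing in $\theta_l$. There is therefore a diagonal $d\times d$ matrix $R$, with entries among the $\theta_l$ and $1$, such that
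$$n_+(R-\theta_l)=n_+(S-\theta_l)-n_0\qquad\text{for all }l.\tag{4}$$
We keep the same letters for direct sums of $n$ copies of a form.

**Lemma B.2 (Compression).** *(i) Suppose a tuple of size $n_0n$ satisfies $\ell_l(X)\preceq-\eta I$ for all $l$, and $X_j=V_j^\top V_j$ with $V_j:\mathbb R^{n_0n}\to\mathbb R^{n_jn}$. Let $W$ be the orthogonal complement of the range of the isometry $V=(V_j)_j$. Then some isometry $U:W\to\mathbb R^{dn}$ satisfies $S(x)\le R(Ux)$.*

*(ii) Suppose a subspace $W\subset\mathbb R^{an}$ and a linear map $U:W\to\mathbb R^{dn}$ satisfy*
$$S(x)-(\theta_l+\epsilon_0)|x|^2\le R(Ux)-\theta_l|Ux|^2 .$$
*Then $\sum_jc_{lj}|x_j|^2\le\eta|x|^2$ on a subspace of $W^\perp$ of dimension at least $n_0n$.*

*Proof.* Let $Q$ be a nondegenerate form and $W'$ the $Q$-orthogonal complement of $W$. The inertia formula for restricted forms (Maddocks, 1988) states
$$n_+(Q)=n_+(Q|_W)+n_+(Q|_{W'})+\dim(W\cap W').$$
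Here $W'=Q^{-1}W^\perp$, and $W\cap W'$ is the radical of $Q|_{W'}$. Taking $Q=S-\theta$ proves (2).

In (i), Lemma B.1 and $\sum_jX_j=I$ give $\sum_jX_j/(s_j-\theta_l)\succ0$. By (2) and (4), $S|_W$ and $R$ have equally many eigenvalues above each $\theta_l$. So the eigenvalues of $R$ are those of $S|_W$ rounded up to the next threshold, or to $1$. Let $U$ match the ordered eigenbases.

In (ii), put $\theta=\theta_l+\epsilon_0$. The hypothesis and (4) give $n_+((S-\theta)|_W)\le n_+(S-\theta)-n_0n$. By (2), $\sum_j|x_j|^2/(\theta-s_j)\le0$ on a subspace of $W^\perp$ of dimension at least $n_0n$. Multiply by $\lambda_l$ and use Lemma B.1. ∎

### B.2 FOUR DIAGONAL FORMS

Apply this construction to the two lists of a system, obtaining $(S_1,R_1)$ and $(S_2,R_2)$ with a common $\epsilon_0$. Let $t$ be the total number of forms, and put $\epsilon=\min\{\epsilon_0/8,\ \eta/(2t+2)\}$. For $w=(x,y_1,y_2)\in\mathbb R^a\oplus\mathbb R^d\oplus\mathbb R^d$ and $i=1,2$, define
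$$Q_i(w)=|y_i|^2-|x|^2,\qquad Q_{2+i}(w)=S_i(x)-R_i(y_i).$$
These forms are diagonal and have norm at most one.

**Proposition B.3.** *If the system is feasible, then for some $n$ there is a $dn$-dimensional subspace of $n$ copies on which $Q_1=Q_2=0$ and $Q_3,Q_4\le0$. If it is obstructed, then for every $n$ no subspace of dimension at least $(d-\epsilon)n$ has all $Q_i(w)\le\epsilon|w|^2$.*

*Proof.* For a feasible system, use the same $W$ for both lists in Lemma B.2(i), and take $\{(x,U_1x,U_2x):x\in W\}$.

Conversely, let $K$ be a subspace of the kind excluded in the second assertion. Adding the first two inequalities gives $(1-2\epsilon)|w|^2\le3|x|^2$, so $|w|^2\le4|x|^2$. Thus $K$ is a graph over a subspace $W$ of the $x$-space, with $\dim W^\perp\le(n_0+\epsilon)n$. For each threshold $\theta_l$ of list $i$,
$$Q_{2+i}(w)+\theta_lQ_i(w)\le8\epsilon|x|^2\le\epsilon_0|x|^2 .$$
This is the hypothesis of Lemma B.2(ii).

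Each resulting subspace has dimension at least $n_0n$, hence codimension at most $\epsilon n$ in $W^\perp$. Their intersection $G$ has dimension $n'\ge(n_0-t\epsilon)n\ge n_0n/(1+\eta)$. The compressions $X_j$ of the block projections to $G$ form a tuple. They satisfy $\operatorname{rank}X_j\le n_jn\le(1+\eta)n_jn'/n_0$ and $\ell(X)\preceq\eta I$ for every form. So the system is not obstructed. ∎

### B.3 PROOF OF THEOREM 5.1

**Four diagonal tasks.** Put $A_i=I+Q_i/2$. Proposition B.3 gives $\mathsf R\le a+d$ for feasible systems and $\mathsf R\ge a+d+\epsilon$ for obstructed ones. Apply Lemma A.1.

**Three tasks.** Write the two lists on disjoint copies of the variables, so that together they form one nested list. Apply Appendix B.1 with $\eta/2$ in place of $\eta$. This gives $S$ on $x=(x^1,x^2)\in\mathbb R^{2a}$ and $R$ on $y\in\mathbb R^{d'}$, where $d'=2a-n_0$. Define $\epsilon$ as before, and put $Px=(x^1+x^2)/\sqrt2$. With an additional variable $z\in\mathbb R^d$, take
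$$Q_1'=|y|^2+\epsilon|z|^2-(1+\epsilon)|x|^2,\qquad Q_2'=S(x)-R(y),\qquad Q_3'=|Px|^2-|z|^2 .$$

For a feasible system, use the isometry $(V,V)/\sqrt2$ in Lemma B.2(i). Then $P(W)=(\operatorname{ran}V)^\perp$ has dimension $dn$. Let $y=Ux$, and let $z$ be an isometric image of $Px$. This gives a common nonpositive subspace of dimension $d'n$.

Conversely, take a common nonpositive subspace of dimension at least $(d'-\epsilon)n$. By $Q_1'$, it is a graph over some $W$ in the $x$-space, with $\dim W^\perp\le(n_0+\epsilon)n$. The inequalities $Q_2'+\theta_lQ_1'\le0$ give the hypothesis of Lemma B.2(ii) for every form. By $Q_3'$, $\dim P(W)\le dn$. So the vectors $(h,h)$ with $h\perp P(W)$ form one more subspace of $W^\perp$ of dimension at least $n_0n$.

The intersection of all these subspaces has dimension at least $n_0n/(1+\eta)$. On it, the two copies of each block projection have equal compressions. Twice these compressions show that the system is not obstructed.

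The matrices $I+Q_i'/2$ therefore separate feasible from obstructed systems, with a gap $\epsilon$ at a known value. Apply Lemma A.1. ∎

## C POWER-LAW SPECTRA

For a matrix $\mathsf w=(\mathsf w_{ij})$ with positive entries and $J$ columns, let $A_i=\operatorname{diag}(\mathsf w_{ij}l^{-1/p})$, with coordinates indexed by $j\le J$ and $l\ge1$.

**Lemma C.1 (Existence of the limit).** *The limit $\mathcal N(\mathsf w)=\lim_{\rho\to0}\rho^pN(\rho;\mathbf A)$ exists and is finite and positive. It is monotone in $\mathsf w$ and homogeneous of degree $p$.*

*Proof.* For an integer $s\ge1$, measure the coordinates with $l<s$, and split the others by the residue of $l$ modulo $s$. Each class is dominated by $s^{-1/p}\mathbf A$. Hence $N(s^{-1/p}\rho)\le s(N(\rho)+J)$. Since $N$ is monotone, $\limsup_{\rho'\to0}\rho'^pN(\rho')\le\rho^p(N(\rho)+J)$. Now take the lower limit as $\rho\to0$. A single task gives positivity, and the other claims are immediate. ∎

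**Lemma C.2 (Five balanced forms).** *From a system one can compute an integer $e$, a rational $0<\tau<1$ and five diagonal forms on $y=(\xi,\zeta)\in\mathbb R^e\oplus\mathbb R^e$. Their coefficients are rationals in $[-\frac12,\frac12]$, and the first two forms are $\pm\frac12(|\zeta|^2-|\xi|^2)$. Moreover:*

*(i) If the system is feasible, then for some $n_*$ the forms on $n_*$ copies have a common nonpositive subspace of dimension $en_*$.*

*(ii) If it is obstructed, then for every $n$ no subspace of $n$ copies with dimension at least $(e-\tau)n$ has all five forms at most $\tau|y|^2$.*

*Proof.* Use Appendix B.2, and put $\epsilon'=\epsilon/2$. Add variables $x'\in\mathbb R^d$ and $y'\in\mathbb R^{n_0}$, and set
$$\xi=(\sqrt{1+\epsilon'}\,x,\ x'),\qquad\zeta=(y_1,\ \sqrt{\epsilon'}\,y_2,\ y'),\qquad e=a+d .$$
The last three forms are $c\widetilde Q_2,c\widetilde Q_3,c\widetilde Q_4$, where
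$$\widetilde Q_i=Q_i(w)-\epsilon'|w|^2-\frac{1+1/\epsilon'}{\epsilon'}\big(|x'|^2+|y'|^2\big).$$
Choose the rational $0<c\le\frac12$ so that the coefficients lie in $[-\frac12,\frac12]$, and put $\tau=c\epsilon/4$.

(i) On the subspace $K$ of Proposition B.3, the map $\xi\mapsto\zeta$ is an isometry between $dn$-dimensional subspaces of the $x$-block and the $(y_1,y_2)$-block. Extend it to an orthogonal map: send the rest of the $x$-block onto the $y'$-block, and the $x'$-block onto the rest of the $(y_1,y_2)$-block. On the graph of this map, $w=w_0+w_1$ with $w_0\in K$ and $|w_1|^2\le(|x'|^2+|y'|^2)/\epsilon'$. Therefore
$$Q_i(w)\le2|w||w_1|+|w_1|^2\le\epsilon'|w|^2+(1+1/\epsilon')|w_1|^2,$$
and $\widetilde Q_i\le0$.

(ii) Intersect such a subspace with $\{x'=y'=0\}$. Dimension at least $(d-\epsilon)n$ remains. There $|y|^2\le2|w|^2$, so $Q_i\le\epsilon|w|^2$ for $i=2,3,4$. Also
$$Q_1=|\zeta|^2-|\xi|^2-\epsilon'Q_2\le(4\tau+\epsilon')|w|^2\le\epsilon|w|^2 .$$
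This contradicts Proposition B.3. ∎

**Proposition C.3 (Hard power-law families).** *Let $p>0$ be rational. From a system one can compute a positive rational matrix $\mathsf w$ with five rows, and rationals $\alpha<\alpha'$, such that $\mathcal N(\mathsf w)<\alpha$ if the system is feasible and $\mathcal N(\mathsf w)>\alpha'$ if it is obstructed.*

*Proof.* Let $D_{ij}\in[0,1]$ be the coefficients from Lemma C.2 plus $\frac12$. The first two rows of $D$ are the indicators of the $\zeta$- and $\xi$-coordinates. Put $\gamma=(\tau/6e)^4$. The function
$$f_L(s)=\big(L^p+s((L+1)^p-L^p)\big)^{1/p}-L$$
tends to $s$ uniformly on $[0,1]$ as $L\to\infty$. Find an integer $L\ge1$ with $\sup_s|f_L(s)-s|<\gamma/4$, and set $\mathsf w_{ij}=L+D_{ij}$.

**1. Isolate the active coordinates.** Put $t_l=\rho l^{1/p}-L$. After rescaling coordinates, the conditions $A_i\le\rho$ read
$$\sum_{j,l}D_{ij}y_{jl}^2\le\sum_{j,l}t_ly_{jl}^2 .\tag{5}$$
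Coordinates with $t_l\ge1$ form a direct summand on which (5) holds, so they do not affect $N$. On coordinates with $t_l\le0$, left minus right is nonnegative for every task, and its sum over the first two tasks is positive definite. Deleting these coordinates therefore preserves (5) and is injective on any subspace satisfying it. Hence
$$N(\rho)=2e\,\#\{l:t_l<1\}-\kappa,\tag{6}$$
where $\kappa$ is the largest dimension of a subspace satisfying (5) and supported where $0<t_l<1$.

There are $n\sim((L+1)^p-L^p)\rho^{-p}$ such indices. Renumber them $1,\dots,n$. As $\rho\to0$, $t_l-f_L(l/n)\to0$ uniformly, so eventually $|t_l-l/n|\le\gamma/4$.

**2. Feasible systems.** Divide the indices into consecutive blocks of length $n_*$, numbered from zero. Pair $\xi$-block $u$ with $\zeta$-block $u'$ whenever both exist and $u+u'=\lceil(1+\gamma/2)n/n_*\rceil$. There are $(1-\gamma/2)n/n_*-O(1)$ pairs. In each pair, the smallest $t$-values of the two blocks sum to at least one.

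Put the subspace of Lemma C.2(i) on each pair. There $|\xi|=|\zeta|$. The left side of (5) is at most $|\xi|^2$ and the right side is at least $|\xi|^2$. Thus $\kappa\ge(1-\gamma/2)en-O(1)$.

**3. Obstructed systems.** Suppose $\kappa\ge(1-\gamma)en$ for a large $n$, and let $K$ attain $\kappa$. By the first task, no nonzero vector of $K$ has $\xi=0$. So $\kappa\le en$.

Give $K$ the inner product with squared norm $\sum t_ly_{jl}^2$. Let $\phi_{jl}\in K$ represent the functional $y\mapsto y_{jl}$. The first two tasks give $|\phi_{jl}|\le1$ and $G:=\sum\phi_{jl}\phi_{jl}^*\preceq2I$. Also $\sum t_l\phi_{jl}\phi_{jl}^*=I$. Taking traces,
$$\sum_{j,l}t_l(1-|\phi_{jl}|^2)=2e\sum_lt_l-\kappa\le2\gamma en .$$
At most $3\sqrt\gamma\,en$ coordinates have $t_l\le\sqrt\gamma$. It follows that
$$\operatorname{Tr}(2I-G)\le\sum_{j,l}(1-|\phi_{jl}|^2)\le5\sqrt\gamma\,en .$$
Hence $G\succeq(2-\gamma^{1/4})I$ on a subspace of dimension at least
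$$\kappa-5\gamma^{1/4}en\ge(1-6\gamma^{1/4})en=(e-\tau)n .$$
The quadratic form of $G$ is $\sum y_{jl}^2$. On this subspace, (5) therefore gives
$$\sum_{j,l}\big(D_{ij}-\tfrac12\big)y_{jl}^2\le\Big(\frac1{2-\gamma^{1/4}}-\frac12\Big)\sum_{j,l}y_{jl}^2\le\tau\sum_{j,l}y_{jl}^2 .$$
This contradicts Lemma C.2(ii).

**4. Compare the limits.** Put $\Phi(u)=2e(L+1)^p-e(1-u)((L+1)^p-L^p)$. By (6), feasible systems have $\mathcal N(\mathsf w)\le\Phi(\gamma/2)$, and obstructed systems have $\mathcal N(\mathsf w)\ge\Phi(\gamma)$. Choose $\alpha<\alpha'$ strictly between these computable numbers. ∎

## D REALIZATION ON THE SPHERE

### D.1 LOCALIZING THE CONTEXT WEIGHTS

Let $T$ be a real scalar classical elliptic pseudodifferential operator of order $-k/(2p)$ on $S^k$, with principal symbol $t(u,\xi)$. Weyl's law (Birman & Solomyak, 1977; Ponge, 2023) states that, for smooth $f\ge0$,
$$\rho^pn_+(T^*fT-\rho)\to\int f^p\psi\,d\sigma,\qquad\psi(u)=c_k\int_{|\xi|=1}|t(u,\xi)|^{2p}\,d\xi,\tag{7}$$
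where $c_k>0$ depends only on $k$. Sandwiching extends (7) to bounded Riemann-integrable $f\ge0$.

Call weights *step weights* if they take values $\mathsf w_{ij}$ on the cells $E_j$ of a finite partition with null boundaries and positive areas.

**Lemma D.1 (Localization).** *For positive step weights or positive continuous weights, the limit*
$$\mathcal N(\omega;T)=\lim_{\rho\to0}\rho^pN\big(\rho;(T^*\omega_iT)_i\big)$$
*exists and is finite and positive. For step weights it equals $\mathcal N\big((\mathsf w_{ij}m_j^{1/p})\big)$, where $m_j=\int_{E_j}\psi\,d\sigma$. For two such families and $0<\theta<1$,*
$$\mathcal N(\omega';T)\le(1-\theta)^{-p}\mathcal N(\omega;T)+\theta^{-p}\sum_i\int|\omega_i-\omega_i'|^p\psi\,d\sigma .\tag{8}$$

*Proof.* Call an operator negligible if its singular values are $o(l^{-1/p})$. By (1), negligible perturbations preserve these limits. So does restriction to a subspace of finite codimension.

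Let $1_j$ be the indicator of $E_j$, and let $0\le\chi\le1$ be smooth and supported in its interior. By pseudolocality, $\chi T(1-1_j)$ has rapidly decreasing singular values. By (7), the Weyl coefficient of $(1_j-\chi)T$ can be made arbitrarily small. So the singular values of $1_jT(1-1_j)$ are $o(l^{-1/(2p)})$.

Consequently $T^*1_jT$ differs negligibly from $1_jT^*1_jT1_j$. The latter operators act on mutually orthogonal spaces. By (7), their eigenvalues are $(m_j/l)^{1/p}(1+o(1))$. Diagonalizing them and using Lemma C.1 proves the step case.

Continuous positive weights lie between $\omega'$ and $(1+\epsilon)\omega'$ for suitable step weights $\omega'$, for every $\epsilon>0$. This gives their limit. Finally, (8) follows from (1) and (7). ∎

### D.2 THE NONLINEAR CONSTANT

Let $T_b=DF(b)$. Let $\Pi_J$ project $H$ onto harmonics of degree at most $J$, and put $H_J=\ker\Pi_J$. We use [CPPZ, Lemma A.8]. For a fixed task family, there are $C$ and $\eta_J\to0$ such that, for large $J$ and in every task norm,
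$$\|(T_b-T_{b'})u\|\le C\|b-b'\|\,\|T_bu\|,\tag{9}$$
$$\|F(b+u)-F(b+u')-T_b(u-u')\|\le\eta_J\|T_b(u-u')\| .\tag{10}$$
Here $b,b'\in\Pi_JH$ lie in the source ball and $u,u'\in H_J$. In (10), $b+u$ and $b+u'$ also lie in the ball.

If $b$ is a finite sum of harmonics, $T_b$ is the restriction to $H$ of an operator as in Appendix D.1. On unit covectors, its principal symbol is a constant multiple of $\operatorname{cof}(\nabla^2h_b+h_bg)(\xi,\xi)$ [CPPZ, Section 4.1]. These tensors are uniformly positive and uniformly $C^1$-bounded on the source ball. So the densities $\psi_b$ in (7) are uniformly bounded above and below, and $\log\psi_b$ is $C_0$-Lipschitz for an integer $C_0$ depending only on the model.

**Proposition D.2.** *With $v(b)=1-\|b\|^2/\delta^2$,*
$$\lim_m\frac{2m^{1/p}}{\delta^2}\Lambda_m(\omega)=\sup_bv(b)\,\mathcal N(\omega;T_b)^{1/p},$$
*where $b$ ranges over the finite sums of harmonics in the source ball.*

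*Proof.* Minimize the worst-task squared norm of $T_b$ over subspaces of codimension at most $m$ in $H_J$. By Lemma D.1, the result is asymptotic to $(\mathcal N(\omega;T_b)/m)^{1/p}$.

For the lower bound, run a policy at $b\in\Pi_JH$. Let $u\in H_J$ be a unit vector annihilated by its $m$ queries. The inputs $b\pm\delta\sqrt{v(b)}\,u$ receive the same answers. By (10), each task has risk at least $\frac12\delta^2v(b)(1-\eta_J)^2\|T_bu\|^2$ in its norm. Maximize over $u$ and the task. Then let $m\to\infty$, followed by $J\to\infty$.

For the upper bound, fix $J$ and $\epsilon>0$. Query $b'=\Pi_Jz$, and round its coordinates toward zero on a fine grid. This gives one of finitely many points $b$, with $\|b-b'\|\le\epsilon$ and $v(b)\ge v(b')$. Spend the remaining queries on a nearly optimal projection $P$ for $T_b|_{H_J}$, and output $F(b'+P(z-b'))$. By (9) and (10), the risk is at most
$$\tfrac12\delta^2(1+\eta_J)^2(1+C\epsilon)^2\,v(b)\,\big(\mathcal N(\omega;T_b)/m\big)^{1/p}(1+o(1)).$$
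Let $m\to\infty$, then $\epsilon\to0$ and $J\to\infty$. ∎

### D.3 PROOF OF THEOREM 4.1

Proposition D.2 proves (i). Since $\mathcal N(1;T_b)=\int\psi_b\,d\sigma$, it also gives
$$\inf_b\frac{\mathcal N(\omega;T_b)}{\int\psi_b\,d\sigma}\le\Gamma(\omega)^p\le\sup_b\frac{\mathcal N(\omega;T_b)}{\int\psi_b\,d\sigma}.\tag{11}$$

For (ii), the algorithm uses the model only through $k$, $p$ and $C_0$. Take a system from Lemma A.1 and the $5\times2e$ matrix $\mathsf w$ from Proposition C.3. Rescale $\mathsf w$ so that its entries are below one, adjusting its thresholds by homogeneity. It suffices to construct, for any rational tolerance, polynomial densities with $\Gamma(\omega)^p$ within that tolerance of $\mathcal N(\mathsf w)/(2e)$.

**Equalize the spectral masses.** Divide $S^k$ into $2eM$ equal sectors by the angle in the first coordinate plane. Let $E_j$ be the union of the sectors whose index is $j$ modulo $2e$. A rotation through at most $2\pi/M$ carries any cell to any other. Their $\psi_b$-masses therefore agree within a factor $\exp(2\pi C_0/M)$, for every $b$.

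Let $\omega_i^\circ=\mathsf w_{ij}$ on $E_j$. By Lemmas C.1 and D.1, $\mathcal N(\omega^\circ;T_b)/\int\psi_b\,d\sigma$ equals $\mathcal N(\mathsf w)/(2e)$ within the same factor. This ratio is at most one, because all weights are below one.

**Normalize and approximate.** Each $\omega_i^\circ$ has mean below one. Adding the missing mass on a set of area $h$ is a perturbation whose $p$th power has integral $O(h^{1-p})$. This tends to zero because $p<1$. Smoothing and uniform polynomial approximation therefore give positive rational polynomials $\omega_i$ with mean arbitrarily close to one and $\int|\omega_i-\omega_i^\circ|^p\,d\sigma$ arbitrarily small. Spherical means of rational polynomials are rational, so we can divide by the mean exactly. Such polynomials can be found by search, since positivity is decidable and the integral is computable.

**Transfer the gap.** We have $\psi_b\le\exp(\pi C_0)\int\psi_b\,d\sigma$. Apply (8) in both directions, choosing first $M$ and $\theta$, and then the polynomials. Both bounds in (11) then lie within the prescribed tolerance of $\mathcal N(\mathsf w)/(2e)$. A tolerance smaller than a third of the scaled gap from Proposition C.3 yields rational thresholds separating the two cases for $\Gamma(\omega)$. Doing this for every system in the list of Lemma A.1 completes the proof. ∎
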